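# Optimal Complexity of Convex Bilevel Optimization with Oracles of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly-convex-strongly-convex bilevel optimization with inner condition number $\kappa$, Ji and Liang proved a lower bound of $\widetilde\Omega(\kappa/\sqrt{\mu_x})$, which Chen, Ji and Zhang raised to $\Omega(\kappa^{3/2}/\sqrt{\mu_x})$. Both results concern methods that use gradients and Hessian-vector products. We prove the lower bound
$$\Omega\Big(\frac{\kappa^2}{\sqrt{\mu_x}}+\frac{\kappa^{3/2}}{\sqrt{\mu_x}}\log\frac{\mu_x}{\epsilon}\Big)$$
for all randomized algorithms, even if every query returns all derivatives of both functions and the exact inner solution. We then give a deterministic second-order method that matches this bound up to a universal constant, with no logarithmic loss. In the same model, the optimal complexity is $\Theta(\kappa^2/\sqrt\epsilon)$ for a convex objective, and $\Theta(\kappa^{3/2}\mu_x^{-1/2}\log(\mu_x/\epsilon))$ for a strongly convex objective with bounded outer gradient.

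**Keywords:** bilevel optimization, lower bounds, higher-order oracles, randomized algorithms, Newton's method, optimality.

## 1 Introduction

Bilevel optimization is a common model for hyperparameter tuning and meta-learning. We study the problem
$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$
where $g(x,\cdot)$ is strongly convex with condition number $\kappa$, and $\Phi$ is convex or $\mu_x$-strongly convex.

Ji and Liang (2021) gave the first lower bounds for (1). Chen, Ji and Zhang (2026) gained a factor of $\sqrt\kappa$ and thereby settled, up to logarithms, the case of quadratic $g$ and deterministic matrix-free methods. They list the non-quadratic case as open. Both constructions use a quadratic $g$, so neither captures the terms of the known upper bounds that come from the variation of $\nabla^2g$. This leads to a first question.

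1. *Does a non-quadratic inner function make the problem harder?*

A single Hessian evaluation also reveals a quadratic $g$ completely. The existing bounds therefore do not cover methods that factorize Hessians or call an exact inner solver.

2. *What is the complexity of (1) when linear algebra and randomization are unrestricted, and which algorithm attains it?*

This paper answers both questions. Table 1 gives the comparison.

**Table 1.** Strongly-convex-strongly-convex problems with $L=\rho=B=G=1$ (see Section 2), $\mu_x\le1/2$ and $\ell=\log(\mu_x/\epsilon)$. HVP stands for gradients together with Hessian- and Jacobian-vector products. The entry for AccBiO assumes $\Phi(0)-\Phi(x^*)=O(\mu_x)$.

| Type | Reference | Algorithms | Complexity |
|---|---|---|---|
| Lower | Ji and Liang (2021) | linear span, HVP | $\widetilde\Omega(\kappa/\sqrt{\mu_x})$ |
| Lower | Chen, Ji and Zhang (2026) | deterministic, HVP | $\Omega(\kappa^{3/2}/\sqrt{\mu_x})$ |
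| Lower | **Theorem 1** | randomized, all derivatives and $y^*$ | $\Omega((\kappa^2+\kappa^{3/2}\ell)/\sqrt{\mu_x})$ |
| Upper | AccBiO (Ji and Liang, 2021) | deterministic, HVP | $\widetilde O(\kappa^{5/2}/\sqrt{\mu_x})$ |
| Upper | **Theorem 2** | deterministic, second order | $O((\kappa^2+\kappa^{3/2}\ell)/\sqrt{\mu_x})$ |

### 1.1 Summary of Contributions

- We strengthen the main lower bound of Ji and Liang in its rate, its oracle and its algorithm class. The new bound depends explicitly on the Lipschitz constant of $\nabla^2g$. Its $\kappa^2$ term persists even when $\nabla_yf$ vanishes at the solution. The main tool is an embedding of a hard convex function into $y^*(\cdot)$ that keeps $g$ globally strongly convex and leaks nothing through higher derivatives.
- We propose a method, NestBiO, that attains the lower bound up to a universal constant. Its query points move slowly enough that a constant number of Newton-type steps per hypergradient suffices on average.
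- We obtain matching bounds for convex $\Phi$, and for problems with a bounded outer gradient.

### 1.2 Related Works

**Bilevel optimization.** Finite-time upper bounds go back to Ghadimi and Wang (2018). The closest lower bounds are the two in Table 1. For convex $\Phi$, Chen, Ji and Zhang (2026) prove $\Omega(\kappa^{3/2}/\sqrt\epsilon)$. Like these works, we exploit that $y^*$ can amplify $x$ by a factor of $\kappa$. Storing a hard function in a scalar inner variable that $f$ reads linearly is an idea of Kwon, Kwon and Lyu (2024), who used it for stochastic nonconvex problems. Yang et al. (2026) and Bi et al. (2026) study second-order methods for nonconvex $\Phi$.

**Single-level lower bounds.** We start from the maximum of affine functions of Nemirovski and Yudin (1983). Smoothed versions were used against higher-order methods by Agarwal and Hazan (2018), Garg et al. (2021), and Bai and Bullins (2024). The two-argument smooth maximum appears in Azagra (2013), and Bai (2026) uses it in a lower bound built from successive phases. Our random rotation argument follows Woodworth and Srebro (2017). Gluing approximations across scales is the idea behind the extension theorem of Whitney (1934).

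**Nested acceleration.** Running an accelerated method inside an accelerated proximal point method is well known (Monteiro and Svaiter, 2013; Lin, Mairal and Harchaoui, 2015), and it can be done without logarithmic overhead (Carmon et al., 2022). We use it for a different purpose, which is to shorten the moves between queries.

## 2 Preliminaries on Bilevel Optimization

### 2.1 Bilevel Problem Class

We use the assumptions of Ji and Liang (2021), with one constant for each order of smoothness.

**Assumption 1.** The maps $\nabla f$ and $\nabla_yg$ are $L$-Lipschitz in $(x,y)$, and $g(x,\cdot)$ is $\mu_y$-strongly convex. We write $\kappa=L/\mu_y$.

**Assumption 2.** The maps $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $\rho$-Lipschitz in $(x,y)$.

**Definition 1 (Problem classes).** The class $\mathcal F_{csc}$ consists of the pairs $(f,g)$, in any dimensions, that satisfy Assumptions 1 and 2, for which $\Phi$ is convex and has a minimizer $x^*$ with
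$$\|x^*\|\le B,\qquad\|\nabla_yf(x^*,y^*(x^*))\|\le G,\qquad\|y^*(0)\|\le\kappa B.$$
The subclass $\mathcal F_{scsc}$ further requires $\Phi$ to be $\mu_x$-strongly convex.

The gradient $\nabla_yf$ is bounded only at the solution. The last condition fixes the quality of the initial point $y=0$. Our bounds involve the quantities
$$T_L=\sqrt{\frac{\kappa^2L}{\mu_x}},\qquad T_G=\sqrt{\frac{\kappa^2\rho G}{\mu_x\mu_y}},\qquad T_B=\sqrt{\frac{\kappa^4\rho B}{\mu_x}},\qquad\Lambda=\frac{\rho\kappa B}{\mu_y}=\frac{T_B^2}{T_L^2}.$$

### 2.2 Algorithm Class for Bilevel Optimization

**Definition 2 (Oracles and algorithms).** At a query $(x,y)$, the *second-order oracle* returns $\nabla f$, $\nabla_yg$, $\nabla_x\nabla_yg$ and $\nabla_y^2g$. The *full oracle* returns $y^*(x)$ and the values and all existing derivatives of $f$ and $g$. An algorithm knows the class parameters. It chooses each query, and its output, as a measurable function of a random seed and the earlier answers.

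There is no span restriction, and queries may have any norm. Every gradient, Hessian-vector product or Jacobian-vector product can be computed from one call to the full oracle.

### 2.3 Complexity Measures

**Definition 3.** For a given class and oracle, $\mathcal C_{\rm fun}(\epsilon)$ is the least number of calls with which some algorithm, on every instance, outputs $\hat x$ satisfying $\Phi(\hat x)-\Phi(x^*)\le\epsilon$ with probability at least $1/2$. We define $\mathcal C_{\rm grad}(\epsilon)$ in the same way for the criterion $\|\nabla\Phi(\hat x)\|\le\epsilon$.

The symbols $c$ and $C$ denote positive universal constants that may change from line to line. The notations $O$, $\Omega$ and $\Theta$ hide only universal constants.

## 3 Lower Bounds for Bilevel Optimization

### 3.1 Strongly-Convex-Strongly-Convex Bilevel Optimization

We consider the ill-conditioned regime
$$\kappa\ge\kappa_0,\qquad\mu_x\le L/2,\qquad\rho B\mu_x\le L^2,\qquad\rho G\mu_x\le\kappa L^3,\tag{2}$$
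where $\kappa_0\ge6$ is a universal constant. The last two inequalities are equivalent to $\max\{T_B,T_G\}\le T_L^2$. When $L=\rho=B=G=1$, condition (2) reduces to $\kappa\ge\kappa_0$ and $\mu_x\le1/2$.

**Theorem 1.** *Suppose that (2) holds and $0<\epsilon\le\mu_xB^2/64$. For $\mathcal F_{scsc}$ with the full oracle,*
$$\mathcal C_{\rm fun}(\epsilon)=\Omega\Big((T_L+T_G)\log\frac{\mu_xB^2}{\epsilon}+T_B\Big).$$

The term with $T_L$ corresponds to the bound of Ji and Liang. The terms with $T_G$ and $T_B$ come from non-quadratic inner functions. Appendix A contains the complete proof.

#### Proof Sketch of Theorem 1

**Step 1 (build a chain at many scales).** We construct a function $\Psi_0$ on $N$ blocks of $n$ coordinates, which must be discovered in order. Each block improves the accuracy by a constant factor. We also construct increasingly smooth approximations $\Psi_1,\dots,\Psi_J$ that reveal no additional coordinates.

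**Step 2 (store the chain in the inner problem).** The smoothest version $\Psi_J$ goes into $f$. The remainder $\Psi_0-\Psi_J$, suitably scaled, becomes the last coordinate of $y^*(x)$.

**Step 3 (choose the scaling).** If $f$ reads this coordinate with a constant weight, we can take $n\asymp T_G$. A weight that vanishes near the solution allows $n\asymp T_B$ with one block.

**Step 4 (bound the information).** After a random rotation, every algorithm needs $Nn/2$ calls.

**Remark.** The simplest way to make $s=E(u)$ an inner solution is to add $(s-E(u))^2$ to $g$. Far from the graph of $E$, however, the term $(s-E)\nabla^2E$ in its Hessian destroys convexity and smoothness. At distance about $r$ from the graph, we therefore replace $E$ by its approximation at scale $r$.

### 3.2 Convex-Strongly-Convex Bilevel Optimization

Let $L_\Phi=\kappa^2L+\kappa^2\rho G/\mu_y+\kappa^4\rho B$.

**Corollary 1.** *Consider $\mathcal F_{csc}$ with the full oracle. If (2) holds for $\mu_x=64\epsilon/B^2$, then $\mathcal C_{\rm fun}(\epsilon)=\Omega(B\sqrt{L_\Phi/\epsilon})$. If (2) holds for $\mu_x=8\epsilon/B$, then $\mathcal C_{\rm grad}(\epsilon)=\Omega(\sqrt{BL_\Phi/\epsilon})$.*

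With the other parameters fixed and $\rho>0$, both bounds are $\Omega(\kappa^2/\sqrt\epsilon)$.

## 4 Accelerated Second-Order Method and Upper Bounds

### 4.1 Accelerated Bilevel Optimization Algorithm: NestBiO

One second-order call gives the hypergradient estimate
$$\widehat\nabla(x,y)=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)[\nabla_y^2g(x,y)]^{-1}\nabla_yf(x,y),$$
and $\nabla\Phi(x)=\widehat\nabla(x,y^*(x))$. NestBiO runs in phases. A phase starts from $x_0$, $y$ and $R$ satisfying
$$\|x_0-x^*\|\le R,\qquad\|y-y^*(x_0)\|\le\kappa R.\tag{3}$$
Let $\Pi$ be the projection onto $\mathcal X=\{x:\|x-x_0\|\le R\}$. For an integer $m\ge1$, set $T=m^5$ and
$$\mathcal L=4\kappa^2\Big(L+\frac{\rho(G+4\kappa LR)}{\mu_y}\Big),\quad a_i=\frac i{2\mathcal L},\quad A_i=\frac{i(i+1)}{4\mathcal L},\quad\theta_i=\frac2{i+1},\quad\gamma=\frac4{A_m}.$$

**Algorithm 1: One phase of NestBiO**

1. Set $\bar p_0=w_0=x_0$.
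2. For $k=1,\dots,m^4$:
   - Set $z_k=(1-\theta_k)\bar p_{k-1}+\theta_kw_{k-1}$ and $p_0=v_0=z_k$.
   - For $i=1,\dots,m$:
     - Set $x_i=(1-\theta_i)p_{i-1}+\theta_iv_{i-1}$.
     - Update $y$ by $\mathrm{Track}(x_i)$ and set $\widehat\nabla_i=\widehat\nabla(x_i,y)$.
     - Set $v_i=\Pi\big(z_k-(1+\gamma A_i)^{-1}\sum_{j\le i}a_j\widehat\nabla_j\big)$.
     - Set $p_i=(1-\theta_i)p_{i-1}+\theta_iv_i$.
   - Set $\bar p_k=p_m$ and $w_k=\Pi\big(w_{k-1}+(v_m-z_k)/\theta_k\big)$.
3. Set $\hat x=\bar p_{m^4}$, update $y$ by $\mathrm{Track}(\hat x)$, and return $(\hat x,y)$.

**Subroutine $\mathrm{Track}(x)$.** Let $\xi R$ be the distance from $x$ to the previous argument of Track, with $\xi=1$ for the first call of a phase. Set $r=\kappa R(\xi+T^{-3})$. While $r>\kappa R/(3T^3)$, put $t=\rho r/\mu_y$ and do the following.

- If $t>1$, run $\lceil5t^{1/3}\rceil$ iterations of the accelerated cubic Newton method (Nesterov, 2008) on $g(x,\cdot)$ from $y$, and replace $r$ by $r/2$.
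- If $t\le1$, take one Newton step on $g(x,\cdot)$ from $y$, and replace $r$ by $tr/2$.

The cost of Track grows like the cube root of the distance moved. The two nested loops keep the sum of these cube roots small.

### 4.2 Strongly-Convex-Strongly-Convex Bilevel Optimization

**Theorem 2.** *Let $(f,g)\in\mathcal F_{scsc}$ and $0<\epsilon\le\mu_xB^2/64$. Starting from $(0,0)$, run successive phases with $R=B,B/2,B/4,\dots$, each with the least $m$ such that $m^5\ge20\sqrt{\mathcal L/\mu_x}$. The method reaches $\Phi(\hat x)-\Phi(x^*)\le\epsilon$ within*
$$O\Big((T_L+T_G)\log\frac{\mu_xB^2}\epsilon+T_B+\Lambda^{3/4}\Big)$$
*calls to the second-order oracle.*

### 4.3 Convex-Strongly-Convex Bilevel Optimization

**Theorem 3.** *Let $(f,g)\in\mathcal F_{csc}$. Run one phase from $(0,0)$ with $R=B$ and the least $m$ such that $m^5\ge7B\sqrt{\mathcal L/\epsilon}$. It reaches $\Phi(\hat x)-\Phi(x^*)\le\epsilon$ within $O(1+B\sqrt{L_\Phi/\epsilon}+\Lambda^{3/4})$ calls to the second-order oracle.*

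### 4.4 Optimality of Bilevel Optimization and Discussion

Under (2) we have $\Lambda=T_B^2/T_L^2\le T_B$, so $\Lambda^{3/4}\le1+T_B$. Hence the upper and lower bounds match.

**Corollary 2.** *For both oracles of Definition 2, under the hypotheses of Theorem 1, the complexity of $\mathcal F_{scsc}$ is*
$$\mathcal C_{\rm fun}(\epsilon)=\Theta\Big((T_L+T_G)\log\frac{\mu_xB^2}\epsilon+T_B\Big).$$
*If (2) holds for $\mu_x=64\epsilon/B^2$, the complexity of $\mathcal F_{csc}$ is $\mathcal C_{\rm fun}(\epsilon)=\Theta(B\sqrt{L_\Phi/\epsilon})$.*

**The value of stronger oracles.** Once second derivatives of $g$ are available, randomization, higher derivatives and an exact inner solver together save at most a constant factor.

**Quadratic $g$.** For $\rho=0$, Corollary 2 gives $\Theta(T_L\log(\mu_xB^2/\epsilon))$. The rate of Ji and Liang is thus exact for this subclass when Hessians are available. The additional $\sqrt\kappa$ of Chen, Ji and Zhang is the cost of matrix-free access.

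## 5 Bounds with Gradient Boundedness Assumption

**Assumption 3.** $\|\nabla_yf(x,y)\|\le G$ for all $(x,y)$.

**Theorem 4.** *Suppose that $\kappa\ge\kappa_0$, $\mu_x\le L/2$, $\max\{T_L,\Lambda^{3/4}\}\le T_G\le T_L^2$ and $0<\epsilon\le\mu_xB^2/64$. For the instances of $\mathcal F_{scsc}$ that satisfy Assumption 3, and for both oracles,*
$$\mathcal C_{\rm fun}(\epsilon)=\Theta\Big(T_G\log\frac{\mu_xB^2}\epsilon\Big).$$

When $L=\rho=B=G=1$, the conditions on $T_G$ hold automatically, and $T_G=\kappa^{3/2}/\sqrt{\mu_x}$. At constant relative accuracy, Assumption 3 therefore lowers the complexity by a factor of $\Theta(\sqrt\kappa)$.

## 6 Conclusion and Discussion

We determined, up to universal constants, the randomized complexity of convex and strongly convex bilevel optimization with second-order or stronger oracles.

**Scope.** The lower bounds require regime (2), or the hypotheses of Theorem 4, and a sufficiently large dimension. We count oracle calls, so NestBiO is not charged for solving linear systems or cubic subproblems.

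**Matrix-free methods.** Theorem 1 applies to these methods as well. In the normalization of Table 1, it lies a factor $\widetilde O(\sqrt\kappa)$ below the guarantee of AccBiO. We do not claim that it is tight for that weaker oracle.

# Appendix

## A Proof of Theorem 1

The notation in this appendix is independent of Section 4. We write $\|D^iF\|$ for the supremum of the operator norm of the $i$-th derivative of $F$. A smooth map is *$m$-regular* if $\|D^iF\|\le Cm^{1-i}$ for $i=1,2,3$. By the chain rule, a bounded number of sums, pairings and compositions preserves $m$-regularity. An $m$-regular map is also $m'$-regular for $m'\le m$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

### Step 1: Constructing the chain

Let $\xi_1,\xi_2,\dots$ be independent mean-zero variables in $[-\frac12,\frac12]$ with a fixed $C^\infty$ distribution function $\mathsf F$. For a vector $t$ of any length, define
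$$M(t)=\mathbb E\max_i(t_i+\xi_i).$$
The function $M$ is convex, symmetric and nondecreasing in each coordinate. It satisfies $M(t+\alpha\mathbf 1)=M(t)+\alpha$ and $0\le M(t)-\max_it_i\le\frac12$.

**Lemma 1.** *$M$ is smooth and $1$-regular, with a constant independent of the dimension.*

**Proof.** Let $p(\tau,t)=\prod_i\mathsf F(\tau-t_i)$. Locally in $t$, for sufficiently small $\tau_0$ and large $\tau_1$,
$$M(t)=\tau_0+\int_{\tau_0}^{\tau_1}(1-p(\tau,t))\,d\tau.$$
The $t$-derivatives of $p$ vanish unless $|\tau-\max_it_i|\le\frac12$, so it suffices to bound them uniformly.

Let $\sigma=\sum_i(1-\mathsf F(\tau-t_i))$ and $\|h\|=1$. Since $1-\mathsf F$ is nonnegative with a bounded second derivative, $(\mathsf F')^2\le C(1-\mathsf F)$. Hence
$$\sum_i|\mathsf F'(\tau-t_i)h_i|\le C\sqrt\sigma,\qquad\sum_i|\mathsf F^{(k)}(\tau-t_i)h_i^k|\le C\quad(k=2,3).$$
Each term of $D_t^kp[h,\dots,h]$ with $k\le3$ differentiates at most three factors. The product of the other factors is at most $e^{3-\sigma}$. Thus $|D_t^kp[h,\dots,h]|\le C(1+\sqrt\sigma)^3e^{-\sigma}\le C$. ∎

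Fix an even $n\ge2$ and an integer $N\ge1$. Define $\operatorname{smax}(\alpha,\alpha')=nM(\alpha/n,\alpha'/n)$. This function is $n$-regular and $1$-Lipschitz in the maximum norm. It equals $\max\{\alpha,\alpha'\}$ when $|\alpha-\alpha'|\ge n$.

For a constant $K$, let $z^*=Kn\mathbf 1\in\mathbb R^n$ and
$$R=\|z^*\|=Kn^{3/2},\qquad\nu=\frac1{Kn^2},\qquad\Gamma(z)=1-2\chi\Big(\frac{4\|z-z^*\|}R\Big).$$
The gate $\Gamma$ equals $-1$ within distance $R/4$ of $z^*$, and $1$ at distance at least $R/2$. For $i=1,2,3$ we have $\|D^i\Gamma\|\le C_0R^{-i}$, where $C_0\ge1$ depends only on $\chi$. We fix the universal constants $K=56C_0$ and $q=1/(4\sqrt{C_0})$.

Let $o=(-3,-6,\dots,-3n)$, and let $\vartheta(t)=t(1-\chi(t))$ act coordinatewise. Define
$$S_1(z)=M(o-z),\qquad S_m(z)=mM\big(o/m-\vartheta(z/m)\big)\ \ (1<m\le n),\qquad\widetilde S(z)=nM(-z/n).$$
For real $m\in[1,n]$, the function $S_m$ is $m$-regular. Since $|\vartheta(t)-t|\le2$,
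$$|S_m(z)-\max_i(o_i-z_i)|\le5m/2,\qquad|S_m-\widetilde S|\le6n.\tag{4}$$
Next set
$$P_m(z)=\operatorname{smax}\big(S_m(z)+7n\Gamma(z),\widetilde S(z)\big),\qquad H_m(z',z)=\operatorname{smax}\big(P_m(z),2Kn\Gamma(z')\big).$$
Both functions are $m$-regular. By (4),
$$P_m=S_m+7n\ \text{ where }\Gamma=1,\qquad P_m=\widetilde S\ \text{ where }\Gamma=-1.\tag{5}$$

For $\mathbf z=(z^0,\dots,z^{N-1})\in\mathbb R^{Nn}$, define the terms
$$F_{0,m}(\mathbf z)=P_m(z^0),\qquad F_{j,m}(\mathbf z)=q^{2j}H_m(z^{j-1}/q^{j-1},z^j/q^j)\quad(1\le j<N).$$
Let $r_k=4^kq^{N-1}$ and $\beta_k=\min\{1,r_k\}$, and let $J$ be the least index with $r_J\ge n$. The chain at scale $r_k$ is
$$\Psi_k=\sum_{j=0}^{N-1}F_{j,m_{jk}},\qquad m_{jk}=\min\{n,\max\{1,r_k/q^j\}\},\qquad0\le k\le J.$$
In particular, $m_{j0}=1$ and $m_{jJ}=n$ for all $j$.

For $t=jn/2+i$ with $0\le i<n/2$, let $I_t$ consist of all coordinates of blocks $0,\dots,j-1$ and the first $i$ coordinates of block $j$. The set $I_{Nn/2}$ contains all coordinates. Let $\pi_t$ be the projection onto the coordinates in $I_t$, and let
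$$O_t=\{\mathbf z:|\mathbf z_\iota|<q^N\text{ for all }\iota\notin I_t\},\qquad\mathbf z^*=(z^*,qz^*,\dots,q^{N-1}z^*).$$

**Lemma 2.** *The following properties hold.*

- *(a) $\|D\Psi_k\|\le C$, $\|D^2\Psi_0\|\le C$, $\|D^2\Psi_J\|\le C/n$ and $|\Psi_0-\Psi_J|\le6n$.*
- *(b) $\|D^i(\Psi_k-\Psi_J)\|\le C\beta_kr_k^{1-i}$ for $i=2,3$.*
- *(c) $\|D^i(\Psi_k-\Psi_{k+1})\|\le C\beta_kr_k^{1-i}$ for $0\le i\le3$ and $k<J$.*
- *(d) $\nabla^2\Psi_0\succeq-\frac\nu4I$. All $\Psi_k$ coincide near $\mathbf z^*$, and $\nabla\Psi_k(\mathbf z^*)=-\nu\mathbf z^*$.*
- *(e) If $t<Nn/2$ and $\mathbf z\in O_t$, then $\Psi_k(\mathbf z)=\Psi_k(\pi_{t+1}\mathbf z)$ for all $k$, and $\|\mathbf z-\mathbf z^*\|\ge q^{N-1}R/2$.*

**Proof.** Regularity and (4) give
$$\|D^iF_{j,m}\|\le Cq^j(q^jm)^{1-i}\ \ (i=1,2,3),\qquad|F_{j,m}-F_{j,m'}|\le\tfrac52q^{2j}(m+m').\tag{6}$$
Terms whose indices $j$ have the same parity involve disjoint variables. For $i\ge2$, the $i$-th derivative of a sum over $j$ is therefore bounded by twice the largest bound for one term.

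(a) This follows from (6), the preceding observation and $q\le1/4$.

(b) Term $j$ of the difference vanishes if $m_{jk}=n$. Otherwise $q^jm_{jk}=\max\{q^j,r_k\}$, and its $i$-th derivative is at most $Cq^j\max\{q^j,r_k\}^{1-i}$. If $q^j\ge r_k$, this is at most $Cr_k^{2-i}$, and $\beta_k=r_k$. If $q^j<r_k$, then $q^j\le\beta_k$. Both cases give the claim.

(c) Term $j$ of the difference vanishes unless $q^j<4r_k$ and $r_k<nq^j$. For such $j$, both $q^jm_{jk}$ and $q^jm_{j,k+1}$ lie in $[r_k,4r_k]$. By (6), the $i$-th derivative of the term is at most $Cq^jr_k^{1-i}$ for $0\le i\le3$. These values of $q^j$ sum to at most $C\beta_k$.

(d) If $\alpha+\phi$ and $\alpha'+\phi$ are convex functions, then so is $\operatorname{smax}(\alpha,\alpha')+\phi=\operatorname{smax}(\alpha+\phi,\alpha'+\phi)$. The functions $S_1$ and $\widetilde S$ are convex. Moreover, $7n\|D^2\Gamma\|\le\nu/8$ and $2Kn\|D^2\Gamma\|\le2C_0\nu$. Hence
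$$P_1(z)+\tfrac\nu{16}\|z\|^2\qquad\text{and}\qquad H_1(z',z)+\tfrac\nu{16}\|z\|^2+C_0\nu\|z'\|^2$$
are convex. Rescaling and summing, with $q^2C_0=1/16$, shows that $\Psi_0+\frac\nu8\|\cdot\|^2$ is convex.

Near $\mathbf z^*$ all gates equal $-1$. Since $\widetilde S(z^*)\ge-Kn>-2Kn+n$, equation (5) gives $\Psi_k=\sum_jq^{2j}\widetilde S(z^j/q^j)$ there. The symmetry and shift property of $M$ yield $\nabla\widetilde S(z^*)=-\mathbf 1/n=-\nu z^*$.

(e) Write $t=jn/2+i$. For each $l\ge j$, at least half of the coordinates of $z^l/q^l$ have absolute value below $1$. Thus
$$\|z^l/q^l-z^*\|\ge(Kn-1)\sqrt{n/2}\ge R/2.$$
This proves the distance bound and shows that the gates of these blocks equal $1$. For $l>j$, equations (4) and (5) give $P_m(z^l/q^l)\le10n$. So $F_{l,m}$ is the constant $2Knq^{2l}$ on $O_t$.

The terms with $l<j$ involve only coordinates in $I_t$. Term $j$ depends on block $j$ only through $S_m(z)$, where $z=z^j/q^j$. If $m>1$, the map $\vartheta(\cdot/m)$ sends $z_{i+1},\dots,z_n$ to zero. If $m=1$ and $i'>i+1$, then $o_{i'}-z_{i'}<o_{i+1}-z_{i+1}-1$, so index $i'$ never attains the maximum in $M$. In both cases only the first $i+1$ coordinates matter. Since $\pi_{t+1}\mathbf z\in O_t$, the claim follows. ∎

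Now let $V\in\mathbb R^{d\times Nn}$ have orthonormal columns. For a radius $Q\ge3R$, define
$$\psi_k(u)=\chi(\|u\|/Q)\,\Psi_k(V^\top u),\qquad E_k=\psi_k-\psi_J,\qquad u^*=V\mathbf z^*.$$
Note that $\|u^*\|\le2R$.

The $i$-th derivative of the cutoff is $O(Q^{-i})$. If $F$ has bounded derivatives of orders $1$ to $3$, then $|F(V^\top u)|\le|F(0)|+2Q\|DF\|$ on the support of the cutoff. As $Q\to\infty$, the first derivative of their product is thus at most $C\|DF\|+o(1)$. Its second and third derivatives equal the cutoff times those of $F(V^\top u)$, up to $o(1)$. These estimates are uniform in $d$ and $V$, and we apply them to finitely many $F$.

We can therefore fix $Q$, independently of $d$ and $V$, so that (a), (b) and (c) hold for the $\psi_k$ and $\nabla^2\psi_0\succeq-\frac\nu2I$. By (d),
$$\psi_0+\tfrac\nu2\|\cdot\|^2\ \text{ is $\tfrac\nu2$-strongly convex with minimizer }u^*.\tag{7}$$

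### Step 2: Storing the chain in the inner problem

For $\eta>0$ and $s\in\mathbb R$, let $\sigma_k(u,s)=s-\eta E_k(u)$, so that $\sigma_J=s$. Define
$$W(u,s)=\frac{s^2}2+\frac12\sum_{k=0}^{J-1}\chi\Big(\frac{\sigma_k}{r_k}\Big)(\sigma_k^2-\sigma_{k+1}^2).\tag{8}$$

**Lemma 3.** *There is a universal $\eta_0\in(0,1]$ such that, for $\eta\le\eta_0$,*
$$\|D^2(W-s^2/2)\|\le\tfrac12,\qquad\|D^3W\|\le C\eta.$$
*Moreover, $\nabla W(u,\eta E_0(u))=0$ for every $u$.*

**Proof.** By (c), we may choose $\eta_0$ so that $|\sigma_k-\sigma_{k+1}|\le r_k/2$ everywhere. Fix a point. If $|\sigma_k|>3r_k$ for all $k<J$, then $W=s^2/2$ nearby.

Otherwise, let $k$ be the least index with $|\sigma_k|\le3r_k$. The cutoffs with index below $k$ vanish nearby. We have $|\sigma_{k+1}|\le3.5r_k<r_{k+1}$, and by induction $|\sigma_l|<r_l$ for all $l>k$. So the cutoffs with index above $k$ equal $1$ nearby, and (8) telescopes locally to
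$$W=\tfrac12\sigma_{k+1}^2+\tfrac12\chi(\sigma_k/r_k)(\sigma_k-\sigma_{k+1})(\sigma_k+\sigma_{k+1}).\tag{9}$$

Write $r=r_k$ and $\beta=\beta_k$. At the chosen point and for $0\le i\le3$, properties (a), (b) and (c) give the following bounds on $i$-th derivatives:

- $Cr^{1-i}$ for $\sigma_k$ and $\sigma_{k+1}$;
- $Cr^{-i}$ for $\chi(\sigma_k/r)$;
- $C\eta\beta r^{1-i}$ for $\sigma_k-\sigma_{k+1}$.

By the product rule, the $i$-th derivative of the second term in (9) is at most $C\eta\beta r^{2-i}$. For $i=2,3$ this is at most $C\eta$, because $\beta=\min\{1,r\}$.

For the first term, put $\sigma=\sigma_{k+1}$ and let $e_s$ be the unit vector in the direction of $s$. We have $\|\nabla\sigma-e_s\|\le C\eta$ and $\|D^i\sigma\|\le C\eta\beta r^{1-i}$ for $i=2,3$. The Hessian $\nabla\sigma\nabla\sigma^\top+\sigma\nabla^2\sigma$ of $\sigma^2/2$ is thus within $C\eta$ of $e_se_s^\top$. Its third derivative is at most
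$$3\|D\sigma\|\|D^2\sigma\|+|\sigma|\|D^3\sigma\|\le C\eta\beta/r\le C\eta.$$
Decreasing $\eta_0$ if necessary proves both bounds.

Finally, at a point with $\sigma_0=0$ we have $k=0$, and (9) equals $\sigma_0^2/2$ nearby. Its gradient vanishes at that point. ∎

### Step 3: Constructing instances that satisfy Definition 1

Fix $b\in(0,B]$ and set
$$a=\frac{\kappa b}{8R},\qquad\lambda=\frac{\mu_xb^2}{2Kn},\qquad\eta=\eta_0\min\Big\{1,\frac{\rho a}{\mu_y}\Big\}.$$
Write $\bar x=2Rx/b\in\mathbb R^d$ and $y=a(u,s)\in\mathbb R^{d+1}$. The inner function is
$$g(x,y)=2\mu_ya^2\Big(\tfrac12\|u\|^2-\langle\bar x,u\rangle+W(u,s)\Big).$$
We use three types of instances. Types II and III are used only when $\rho>0$.

- **Type I.** Replace $W$ by $s^2/2$, and let $f=\lambda\big(\psi_0(u)+\frac\nu2\|u\|^2\big)$.
- **Type II.** Let $f=\lambda\big(\psi_J(u)+\frac\nu2\|u\|^2+s/\eta\big)$.
- **Type III.** Take $N=1$ and $b=B$. With $w(u)=1-\chi(8\|u-u^*\|/R)$, let
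$$f=\lambda\Big(\psi_J(u)+\tfrac\nu2\|u\|^2+w(u)\,s\,\chi(s/R)/\eta\Big).$$

**Lemma 4.** *For a universal $c>0$, the instance belongs to $\mathcal F_{scsc}$ and has $x^*=bu^*/(2R)$, provided that*
$$\text{I: }\ n\le cT_L;\qquad\text{II: }\ n\le c\min\Big\{T_G,\,T_L^2,\,\Big(\frac{\kappa G}{\mu_xb}\Big)^2\Big\};\qquad\text{III: }\ n\le c\min\{T_B,T_L^2\}.$$

**Proof.** *Inner function.* Lemma 3 gives $\mu_yI\preceq\nabla_y^2g\preceq3\mu_yI$. The mixed derivative is constant with norm $L/2$. Since $\kappa\ge6$, the gradient of $g$ is $L$-Lipschitz. Also $\|D^3g\|\le C\mu_y\eta/a\le\rho$ when $\eta_0$ is small enough.

*Objective.* By Lemma 3 and strong convexity, $y^*(x)=a(\bar x,\eta E_0(\bar x))$ for Types II and III. For Type I, $y^*(x)=a(\bar x,0)$. Since $|\eta E_0|\le6n\le R$, we get $\|y^*(0)\|\le aR\le\kappa B$.

For Type III, $w(u)\ne1$ implies $\|V^\top u-z^*\|<R/4$, and then $E_0(u)=0$ by (5). Hence $w(u)s\chi(s/R)=s$ whenever $s=\eta E_0(u)$. For all three types we obtain
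$$\Phi(x)=\lambda\Big(\psi_0(\bar x)+\frac\nu2\|\bar x\|^2\Big).$$
By (7), $\Phi$ is strongly convex with modulus $\lambda\frac\nu2(2R/b)^2=\mu_x$. Its minimizer is $bu^*/(2R)$, which has norm at most $b$.

*Outer function.* Direct substitution gives
$$\frac\lambda{a^2}=\frac{32KLn^2}{T_L^2},\qquad\frac\lambda a=\frac{4\mu_xb\sqrt n}\kappa.$$
By Lemma 2(d), the gradient of $\psi_k+\frac\nu2\|\cdot\|^2$ vanishes at $u^*$ for every $k$.

For Type I, $\|D^2f\|\le CLn^2/T_L^2$, and $\nabla_yf=0$ at the solution.

For Type II, $\|D^2f\|\le CLn/T_L^2$. At the solution,
$$\|\nabla_yf\|=\frac\lambda{a\eta}\le C\max\Big\{\frac{\mu_xb\sqrt n}\kappa,\ \frac{Gn^2}{T_G^2}\Big\}.\tag{10}$$

For Type III, $w$ vanishes near $u^*$, so $\nabla_yf=0$ at the solution. The Hessian of $w(u)s\chi(s/R)$ has norm at most $C/R$, and $1/(\eta R)\le C(1/n+1/\Lambda)$. Therefore
$$\|D^2f\|\le\frac{C\lambda}{a^2}\Big(\frac1n+\frac1\Lambda\Big)\le CL\Big(\frac n{T_L^2}+\frac{n^2}{T_B^2}\Big).$$

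In each case, a small enough $c$ gives $\|D^2f\|\le L$ and $\|\nabla_yf(x^*,y^*(x^*))\|\le G$. ∎

### Step 4: Characterizing information and complexity

**Lemma 5.** *Fix a type and parameters satisfying Lemma 4. For every algorithm that makes fewer than $Nn/2$ full-oracle calls, there are $d$ and $V$ such that its output satisfies $\|\hat x-x^*\|\ge q^{N-1}b/4$ with probability at least $9/10$.*

**Proof.** Draw $V$ uniformly at random. For $t<Nn/2$, define the open set
$$\mathcal U_t=\{u:\|u\|>2Q\}\cup\{u:V^\top u\in O_t\}.$$
By Lemma 2(e), every $u\in\mathcal U_t$ satisfies
$$\psi_k(u)=\chi(\|u\|/Q)\,\Psi_k(\pi_{t+1}V^\top u)\ \text{ for all }k,\qquad\|u-u^*\|\ge q^{N-1}R/2.\tag{11}$$
For Type III it also satisfies $w(u)=1$.

Number the queries from $0$, and treat the output as a final query $(\hat x,0)$. All indices are below $Nn/2$. Consider a simulated run in which query $t$ is answered using the formulas for $f$, $g$ and $y^*$, with each $\psi_k$ replaced by the expression in (11) and with $w$ replaced by $1$. This answer involves only the columns of $V$ indexed by $I_{t+1}$. By induction, query $t$ of the simulated run depends only on the seed and the columns indexed by $I_t$.

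Conditioned on these, every other column $v$ is uniform on the unit sphere of a subspace of dimension at least $d-Nn$. Query $t$ specifies two points of $\mathbb R^d$, namely $\bar x$ and $u$. Let $u'$ be either one. If $\|u'\|\le2Q$, Markov's inequality gives
$$\Pr\big(|\langle v,u'\rangle|\ge q^N\big)\le\frac{4Q^2}{q^{2N}(d-Nn)}.$$
Since $Q$ does not depend on $d$, a union bound shows the following for large $d$: with probability at least $9/10$, both points of query $t$ lie in $\mathcal U_t$ for every $t$.

On this event the simulated and true functions agree in a neighborhood of each query. All answers then agree, so the two runs coincide. The distance bound follows from (11) applied to the output. Averaging over $V$ gives a fixed $V$ with the same guarantee. ∎

We now finish the proof of Theorem 1. If $\epsilon\le\mu_xb^2/64$, let $N$ be the largest integer with $\epsilon\le\mu_xq^{2N-2}b^2/64$. Then $N\ge c\log(\mu_xb^2/\epsilon)$. The distance in Lemma 5 forces
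$$\Phi(\hat x)-\Phi(x^*)\ge\mu_xq^{2N-2}b^2/32>\epsilon.$$
For Type III the same argument applies with $N=1$.

We always take the largest even $n$ allowed by Lemma 4. We use Type II only if $T_G\ge T_L$, and Type III only if $T_B\ge T_L$. Since $T_L\ge\kappa_0$, a large enough $\kappa_0$ ensures $n\ge2$ in all three cases below. Write $\ell=\log(\mu_xB^2/\epsilon)$.

Type I with $b=B$ gives $\mathcal C_{\rm fun}\ge cT_L\ell$.

If $T_B\ge T_L$, Type III and (2) give $\mathcal C_{\rm fun}\ge cT_B$. If $T_B<T_L$, this bound follows from Type I.

It remains to prove $\mathcal C_{\rm fun}\ge cT_G\ell$ when $T_G\ge T_L$. Use Type II with $b=\min\{B,G/(\kappa L)\}$. Then $\kappa G/(\mu_xb)\ge T_L^2$, so (2) allows $n\ge cT_G$. Since $B/b=\max\{1,T_B^2/T_G^2\}$,
$$T_G\ell\le T_G\log\frac{\mu_xb^2}\epsilon+4T_B.$$
If $\mu_xb^2/\epsilon\ge64$, Type II bounds the first term by $C\,\mathcal C_{\rm fun}$. Otherwise $b<B$, so $T_G<T_B$ and the first term is at most $T_B\log64$. In both cases $T_G\ell\le C\,\mathcal C_{\rm fun}$. Combining the three bounds proves the theorem. ∎

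**Remark.** The span model of Ji and Liang allows coefficients that depend on the instance, and the bound holds there too. Take $V=I$. By (11), gradients and matrix-vector products formed from points and vectors supported on $I_t$ and $s$ are supported on $I_{t+1}$ and $s$. Fewer than $Nn/2$ such operations therefore leave the output at the distance stated in Lemma 5.

## B Proof of Corollary 1

We have $\mathcal F_{scsc}\subset\mathcal F_{csc}$ and $T_L+T_G+T_B\ge\sqrt{L_\Phi/\mu_x}$. Theorem 1 with $\mu_x=64\epsilon/B^2$ gives the first claim.

For the second claim, take $\mu_x=8\epsilon/B$. By strong convexity, $\|\nabla\Phi(\hat x)\|\le\epsilon$ implies $\Phi(\hat x)-\Phi(x^*)\le\epsilon^2/(2\mu_x)=\mu_xB^2/128$. Theorem 1 applies at this accuracy. ∎

## C Proof of Theorems 2 and 3

We return to the notation of Section 4 and consider one phase that satisfies (3). All points $x_i,p_i,v_i,z_k,w_k$ lie in $\mathcal X$, and so does $x^*$.

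**Lemma 6.** *On $\mathcal X$, the gradient $\nabla\Phi$ is $\mathcal L$-Lipschitz, and $\|\widehat\nabla(x,y)-\nabla\Phi(x)\|\le\frac{\mathcal L}{2\kappa}\|y-y^*(x)\|$.*

**Proof.** By Assumption 1, $y^*$ is $\kappa$-Lipschitz, so $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. Hence $\|\nabla_yf(x,y^*(x))\|\le G+4\kappa LR$ on $\mathcal X$.

The matrix $\nabla_x\nabla_yg[\nabla_y^2g]^{-1}$ has norm at most $\kappa$ and Lipschitz constant at most $(1+\kappa)\rho/\mu_y$. For $x'\in\mathcal X$ and any $(x,y)$, this gives
$$\|\widehat\nabla(x,y)-\nabla\Phi(x')\|\le(1+\kappa)\Big(L+\frac{\rho(G+4\kappa LR)}{\mu_y}\Big)\|(x,y)-(x',y^*(x'))\|.$$
Both claims follow. ∎

**Lemma 7.** *Every call $\mathrm{Track}(x)$ ends with $\|y-y^*(x)\|\le\kappa R/(3T^3)$. With $\Lambda_R=\rho\kappa R/\mu_y$, it makes at most*
$$C\Big(1+T^{1/45}\Lambda_R^{1/3}\big(\xi^{1/3}+T^{-1}\big)\Big)$$
*oracle calls.*

**Proof.** We use the following result of Nesterov (2008). For a convex function with a $\rho$-Lipschitz Hessian, $k$ iterations of the accelerated cubic Newton method, started within distance $r$ of a minimizer, give suboptimality at most $14\rho r^3/(k(k+1)(k+2))$. Each iteration uses $O(1)$ gradients and Hessians.

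We show that $r\ge\|y-y^*(x)\|$ throughout. Initially this follows from (3), or from the previous call and the Lipschitz continuity of $y^*$. After $k\ge5t^{1/3}$ cubic iterations, strong convexity bounds the squared distance by $28tr^2/k^3\le r^2/4$. After a Newton step, the distance is at most $\rho r^2/(2\mu_y)=tr/2$. This proves the accuracy claim.

Since $\xi\le2$, the value $r$ needs to shrink by a factor of at most $9T^3$. The initial value of $t$ is $t_0=\Lambda_R(\xi+T^{-3})$.

If $t_0\le T^{-1/30}$, each step shrinks $r$ by a factor of at least $2T^{1/30}$, so 90 steps suffice. Otherwise, the cubic stages cost $O(t_0^{1/3})$ by a geometric sum, and the Newton steps cost $O(\log2T)$. In this case $\log2T\le CT^{1/90}\le CT^{1/45}t_0^{1/3}$. In both cases the cost is at most $C(1+T^{1/45}t_0^{1/3})$. ∎

**Lemma 8.** *A phase returns $\hat x$ with $\Phi(\hat x)-\Phi(x^*)\le48\mathcal LR^2/T^2$. Its $T+1$ calls to Track satisfy $\sum\xi^{1/3}\le CT^{8/15}$.*

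**Proof.** Let $\delta=\mathcal LR^2/(3T^3)$ and $e=R/m^6$, so that $3mA_m\delta\le e^2/2$. By Lemmas 6 and 7, each hypergradient error is at most $\delta/(2R)$.

*One inner loop.* Fix $k$ and write $z=z_k$. Define
$$F(x)=\Phi(x)+\tfrac\gamma2\|x-z\|^2,\qquad F_i(x)=\Phi(x_i)+\langle\widehat\nabla_i,x-x_i\rangle+\tfrac\gamma2\|x-z\|^2.$$
On $\mathcal X$, convexity and smoothness give
$$F_i(x)-\delta\le F(x)\le F_i(x)+\tfrac{\mathcal L}2\|x-x_i\|^2+\delta.$$
The point $v_i$ minimizes the $(1+\gamma A_i)$-strongly convex function $\phi_i=\frac12\|\cdot-z\|^2+\sum_{j\le i}a_jF_j$ over $\mathcal X$.

We claim that $\phi_i(v_i)\ge A_iF(p_i)-2iA_i\delta$. This is clear for $i=0$. For the induction step, note that $\theta_i=a_i/A_i$, $p_i-x_i=\theta_i(v_i-v_{i-1})$ and $\theta_i^{-2}\ge\mathcal LA_i$. Thus
$$\begin{aligned}\phi_i(v_i)&\ge\phi_{i-1}(v_{i-1})+\tfrac12\|v_i-v_{i-1}\|^2+a_iF_i(v_i)\\&\ge A_{i-1}F_i(p_{i-1})+a_iF_i(v_i)+\tfrac{\mathcal LA_i}2\|p_i-x_i\|^2-(2i-1)A_i\delta\\&\ge A_iF(p_i)-2iA_i\delta.\end{aligned}$$
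Combining the claim with the strong convexity of $\phi_i$ yields, for $x\in\mathcal X$,
$$A_i\big(F(p_i)-F(x)\big)+\frac{1+\gamma A_i}2\|x-v_i\|^2\le\frac12\|x-z\|^2+\frac{e^2}2.\tag{12}$$

Let $\hat z$ minimize $F$ over $\mathcal X$, and put $h=\|z-\hat z\|$. Apply (12) at $x=\hat z$, using $F(p_i)-F(\hat z)\ge\frac\gamma2\|p_i-\hat z\|^2$ and $\gamma A_m=4$. This gives $\|v_i-\hat z\|\le h+e$ and $\|p_m-\hat z\|\le(h+e)/2$. The second inequality implies $h\le2\|p_m-z\|+e$.

Hence all $v_i$, and their convex combinations $x_i$ and $p_i$, lie within distance
$$\Delta_k:=4\|\bar p_k-z_k\|+3e$$
of $z_k$. Since $x_{i+1}-x_i=\theta_{i+1}(v_i-p_i)+\theta_i(v_i-v_{i-1})$,
$$\|x_{i+1}-x_i\|\le8\Delta_k/i.\tag{13}$$

*The outer loop.* For $i=m$, inequality (12) becomes
$$A_m\big(\Phi(\bar p_k)-\Phi(x)\big)+2\|\bar p_k-z_k\|^2\le\tfrac52\big(\|x-z_k\|^2-\|x-v_m\|^2\big)+\tfrac{e^2}2.$$
Take $x=(1-\theta_k)\bar p_{k-1}+\theta_kx^*$. Then $\|x-z_k\|=\theta_k\|x^*-w_{k-1}\|$. Because $\Pi$ is nonexpansive, $\|x-v_m\|\ge\theta_k\|x^*-w_k\|$. With $\varepsilon_k=\Phi(\bar p_k)-\Phi(x^*)$, convexity gives
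$$\frac{A_m\big(\varepsilon_k-(1-\theta_k)\varepsilon_{k-1}\big)+2\|\bar p_k-z_k\|^2}{\theta_k^2}\le\frac52\big(\|x^*-w_{k-1}\|^2-\|x^*-w_k\|^2\big)+\frac{e^2}{2\theta_k^2}.$$
We have $\theta_1=1$, $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$ for $k\ge2$, and $\sum_{k\le m^4}e^2\theta_k^{-2}\le R^2$. Summing over $k$ gives
$$A_m\theta_{m^4}^{-2}\,\varepsilon_{m^4}+2\sum_k\theta_k^{-2}\|\bar p_k-z_k\|^2\le3R^2.$$
This proves the accuracy claim. It also shows that $\sum_kk^2\Delta_k^2\le CR^2$.

*Total movement.* By Hölder's inequality,
$$\sum_{k\le m^4}\Delta_k^{1/3}\le\Big(\sum_kk^2\Delta_k^2\Big)^{1/6}\Big(\sum_{k\le m^4}k^{-2/5}\Big)^{5/6}\le CR^{1/3}m^2.$$
By (13), the moves inside the inner loops contribute at most $Cm^2\sum_{i\le m}i^{-1/3}\le Cm^{8/3}$ to $\sum\xi^{1/3}$.

The first query point of loop $k+1$ is $z_{k+1}$. Its distance from the last query point of loop $k$ is at most $2\Delta_k+\theta_{k+1}\|w_k-\bar p_k\|\le CR/k$. These moves contribute at most $C\sum_{k\le m^4}k^{-1/3}\le Cm^{8/3}$. The first and last calls contribute $O(1)$. Since $m^{8/3}=T^{8/15}$, the lemma follows. ∎

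By Lemmas 7 and 8, the number of oracle calls in one phase is at most
$$C\big(T+T^{1/45+8/15}\Lambda_R^{1/3}\big)=C\big(T+T^{5/9}(\Lambda_R^{3/4})^{4/9}\big)\le C\big(T+\Lambda_R^{3/4}\big).\tag{14}$$

**Proof of Theorem 2.** Definition 1 gives (3) for the first phase. By Lemma 8 and the choice of $m$, a phase ends with $\Phi(\hat x)-\Phi(x^*)\le\mu_xR^2/8$. Hence $\|\hat x-x^*\|\le R/2$. Together with Lemma 7, this gives (3) for the next phase.

It follows that $O(\log(\mu_xB^2/\epsilon))$ phases suffice. In the phase with $R=2^{-j}B$, we have $\mathcal L\ge\mu_x$ and
$$T\le C\sqrt{\mathcal L/\mu_x}\le C\big(T_L+T_G+2^{-j/2}T_B\big),\qquad\Lambda_R=2^{-j}\Lambda.$$
Summing (14) over $j$ proves the theorem. ∎

**Proof of Theorem 3.** For $R=B$ we have $\mathcal L\le16L_\Phi$. Lemma 8 gives the accuracy, and (14) gives the cost. ∎

## D Proof of Theorem 4

**Upper bound.** Under Assumption 3, Lemma 6 holds with $\mathcal L=4\kappa^2(L+\rho G/\mu_y)$. Run NestBiO with this value. The proof of Theorem 2 then gives the cost $O((T_L+T_G)\log(\mu_xB^2/\epsilon)+\Lambda^{3/4})$. Since $\max\{T_L,\Lambda^{3/4}\}\le T_G$, this is the claimed bound.

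**Lower bound.** Take the Type II instance with $b=B$, and move its quadratic term to the outer variable:
$$f(x,y)=\mu_x\|x\|^2+\lambda\big(\psi_J(u)+s/\eta\big).$$
Since $\lambda\frac\nu2\|\bar x\|^2=\mu_x\|x\|^2$, the objective $\Phi$ is unchanged. The Hessian of $f$ is block diagonal and $2\mu_x\le L$, so $f$ is still $L$-smooth.

By Lemma 2(a), $\|\nabla_yf\|\le C\lambda/(a\eta)$ everywhere. By (10), Assumption 3 thus holds under the Type II condition of Lemma 4, with a smaller $c$. The hypotheses give $T_G\le T_L^2$ and
$$\Big(\frac{\kappa G}{\mu_xB}\Big)^2=\frac{T_G^4}{\Lambda^2}\ge T_G^{4/3}\ge T_G.$$
We may therefore take $n\ge cT_G$. The new term in $f$ does not depend on $V$, so the proof of Lemma 5 is unchanged. Choosing $N$ as in Step 4 gives $\mathcal C_{\rm fun}(\epsilon)\ge cT_G\log(\mu_xB^2/\epsilon)$. ∎
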